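# On the Convergence Rates of IRLS for Robust Regression: A Short Proof and a Sharp Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Peng, Kümmerle and Vidal gave linear and superlinear error bounds for iteratively reweighted least-squares (IRLS) with the $\ell_p$-loss, $p\in[0,1]$, in robust regression with Gaussian features. We derive these bounds, with the same constant, in about a page. The Cauchy–Schwarz and Hölder inequalities eliminate the weights, which leaves three estimates on unweighted norms of Gaussian matrices. With $k$ outliers in dimension $n$, this proves the theorem as stated for $p=1$, and for every $p$ once $k\gtrsim n^{(3-p)/2}$. For $p<1$ the restriction is unavoidable: without it, the published statement is false, even for a deterministic initialization. The same proof gives a corrected statement for all $k$, and the correction is optimal up to a constant factor.*

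> *... these weights are neither constant, nor independent of the data ...*
>
> Mukhoty, Gopakumar, Jain & Kar [8]

## 1. Introduction

### 1.1. The Robust Regression Problem

Let $A\in\mathbb R^{m\times n}$ have rows $a_1^\top,\dots,a_m^\top$. We observe $A$ and $y=Ax^*-r$ and wish to find $x^*$. The corruption $r$ has support $S$ of size $k$, where $1\le k<m$. Indices in $S$ are *outliers*, and those in its complement $I$ are *inliers*. We write $A_S,A_I$ for the corresponding row submatrices and set $r_{\min}:=\min_{i\in S}|r_i|$.

In the *Gaussian model*, $S$ is fixed and $A$ has i.i.d. $\mathcal N(0,1)$ entries. The non-zero values of $r$ may depend on $A$. This is the corruption model of [8]. It is also that of [10], whose proof treats $A_S$ and $A_I$ as Gaussian matrices.

Given $p\in[0,1]$, $\beta>0$, a start $x^{(0)}$ and $\epsilon^{(0)}>0$, the method GNC-IRLS$_p$ of [10] repeats

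$$w_i\leftarrow\max\{|a_i^\top x^{(t)}-y_i|,\ \epsilon^{(t)}\}^{p-2},\qquad i=1,\dots,m,\tag{1}$$

$$x^{(t+1)}\leftarrow\operatorname*{argmin}_{x\in\mathbb R^n}\sum_{i=1}^m w_i\,(a_i^\top x-y_i)^2,\tag{2}$$

$$\epsilon^{(t+1)}\leftarrow\beta\,(\epsilon^{(t)})^{2-p}.\tag{3}$$

The main rate theorem of that paper, [10, Thm 2], involves the constant

$$\alpha:=\frac{\sqrt5\cdot2^{2-p}}{0.99\cdot0.516}\cdot\frac{\sqrt k\,(1.01\sqrt k+\sqrt n)}{r_{\min}^{1-p}\,(m-k)}.\tag{4}$$

It asserts that if $\beta\ge\alpha$ and $\|x^{(0)}-x^*\|_2\le\epsilon^{(0)}$, then

$$\|x^{(t)}-x^*\|_2\le\begin{cases}\beta^t\,\epsilon^{(0)},&p=1,\\[2pt] \beta^{\frac{(2-p)^t-1}{1-p}}\,(\epsilon^{(0)})^{(2-p)^t},&p<1,\end{cases}\tag{5}$$

except with probability $P_0+P_1+P_2$, where

$$P_0=e^{-\tilde\Omega(n)},\qquad P_1=e^{-\tilde\Omega(k-n)},\qquad P_2=e^{-\tilde\Omega(m-k-n\log n)}.\tag{6}$$

The tilde hides logarithms. The two terms of a difference may carry different constants: in [10, Lemma 5], for example, $e^{-\Omega(k-n)}$ abbreviates $9^ne^{-k(2-p)^2/2}$.

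### 1.2. Earlier Arguments in Regression & Convex Geometry

**Concentration With Weights.** Mukhoty et al. [8] treated $p=1$ by keeping the error below the smoothing parameter and estimating inliers and outliers separately. The proof in [10] follows this plan, and so does ours. In [8, 10], however, a *weighted* Gram matrix must concentrate uniformly over all weights the algorithm might produce. Altogether, [10] uses an intermediate theorem, two propositions and seven lemmas. These include three net arguments, a numerically evaluated integral, and a four-case perturbation bound for the weights. We know of no other proof of (5).

**Deterministic Analyses.** Daubechies et al. [3] used Cauchy–Schwarz to pass from a weighted $\ell_2$-norm to an $\ell_1$-norm in their local analysis of IRLS for sparse recovery. We borrow this device. Their analysis was carried over to regression in [9], for an adaptive smoothing rule and with a global linear rate that deteriorates with $m$. More recent work treats subspace recovery [6] and nuclear norm minimization [5]. None of these results concerns the schedule (3).

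**Norms of Gaussian Matrices.** Our only probabilistic lemma is Milman's argument for Dvoretzky's theorem [7], applied to $\ell_s$; see [11] for an exposition. It is classical that uniform control of $s$-th moments takes on the order of $n^{s/2}$ samples when $s>2$ [1, 4]. We will meet this threshold with $s=3-p$.

### 1.3. Our Contribution

- In Section 2, we obtain (5), with the constant (4), from one deterministic inequality and one classical lemma (Theorem 1). Both are proved in full. The weights never enter a probabilistic estimate, so a single event serves all iterations and all initializations.

- In Section 3, we show that the probability (6) is incorrect for every $p<1$ (Theorem 2). Thus [10, Thm 2] needs a correction in that case, and ours has the right order.

## 2. GNC-IRLS$_p$: Three Norms & Convergence Rates

### 2.1. Eliminating the Weights

For $b\in\mathbb R^d$, let $\|b\|_{L_s}:=\big(\frac1d\sum_i|b_i|^s\big)^{1/s}$. Three such norms control a step of the algorithm.

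**Proposition 1** (One Step)**.** *Suppose that every unit vector $v\in\mathbb R^n$ satisfies*

$$\|A_Iv\|_{L_1}\ge0.796,\qquad\|A_Iv\|_{L_2}\le1.001,\qquad\|A_Sv\|_{L_{3-p}}\le\sigma.\tag{7}$$

*If $\|x^{(t)}-x^*\|_2\le\epsilon^{(t)}$, then*

$$\|x^{(t+1)}-x^*\|_2\le3.16\,\sigma(1+\sigma)^{2-p}\cdot\frac{k}{r_{\min}^{1-p}(m-k)}\cdot(\epsilon^{(t)})^{2-p}.\tag{8}$$

One lemma supplies all three conditions in (7).

**Lemma 1** (After Milman [7])**.** *Let $G\in\mathbb R^{d\times n}$ and $g\in\mathbb R^d$ have i.i.d. $\mathcal N(0,1)$ entries. Let $s\in[1,3]$ and $\mu:=\mathbb E\|g\|_{L_s}$. Then $\mu<1.169$, and*

$$\big|\,\|Gv\|_{L_s}-\mu\,\big|\le0.001\quad\text{for all unit vectors }v,$$

*except with probability at most $2\cdot9000^n\exp(-c\,d^{\min\{1,2/s\}})$. Here $c>0$ is an absolute constant.*

### 2.2. Convergence Rates

**Theorem 1.** *Let $p\in[0,1]$. In the Gaussian model, the following holds with probability at least $1-Q_1-Q_2$, where*

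$$Q_1:=\exp\big(11n-c\,k^{2/(3-p)}\big),\qquad Q_2:=\exp\big(11n-c\,(m-k)\big).\tag{9}$$

*For every $x^*$, every $r$ with support $S$, every $\beta\ge\alpha$, and every start with $\|x^{(0)}-x^*\|_2\le\epsilon^{(0)}$, the bound (5) holds for all $t\ge0$.*

Small changes to the proof handle the values of $k$ for which $Q_1$ is uninformative.

**Corollary 1** (Fewer Outliers)**.** *Theorem 1 remains true under each of the following modifications.*

*(a) Replace $Q_1$ by $e^{-n}$, and multiply $\alpha$ by $\max\{1,\,C_0n^{(3-p)/2}/k\}$, where $C_0$ is an absolute constant.*

*(b) Replace $Q_1$ by $e^{-k/20000}$, and assume $p=1$ and $k\ge n$.*

*(c) Replace $Q_1$ by $ke^{-2n}+e^{-k/20000}$, and consider only runs with $\epsilon^{(0)}\le r_{\min}/(6\sqrt n)$ and $\beta(\epsilon^{(0)})^{1-p}\le1$.*

We compare these results with [10, Thm 2] on three points.

**(i) The inliers and the iterations.** The term $Q_2$ improves on $P_2$, with $n$ in place of $n\log n$. Also, [10] takes a union bound over a constant number of iterations, whereas our event covers the whole infinite sequence.

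**(ii) The case $p=1$.** Here $Q_1$ has the form $P_1$, so we recover the entire statement, and $P_0$ is not needed. Corollary 1(b) does so even if $k-n$ in (6) is read literally.

**(iii) The case $p<1$.** If $k\ge C_0n^{(3-p)/2}$, the factor in Corollary 1(a) equals $1$. We then recover the entire statement, and $P_1$ is not needed. For smaller $k$, part (a) keeps the probability (6) by enlarging $\alpha$. Part (c) keeps both $\alpha$ and (6) by starting closer to $x^*$. The next section shows that some such change is necessary.

## 3. Is $k\gg n$ Enough When $p<1$?

With $\epsilon^{(0)}=1$ and $\beta=\alpha$, the bound (5) at $t=1$ reads $\|x^{(1)}-x^*\|_2\le\alpha$. A single outlier that receives full weight can violate it.

**Theorem 2.** *Fix $p\in[0,1)$. In the Gaussian model, let $n\to\infty$ with $n\le k\le n^{(3-p)/2}/64$ and $m\ge2k$. Take $x^*=0$ and $\epsilon^{(0)}=1$, and let $y_i=L$ on $S$ and $y_i=0$ on $I$.*

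*(a) Let $L=\sqrt n/2$. There is a start $x^{(0)}$ in the unit ball, depending on $A$, such that with probability tending to $1$,*

$$\|x^{(1)}-x^*\|_2\ge\frac{n^{(3-p)/2}}{10240\,k}\cdot\alpha.$$

*(b) Let $L=(1400k/\sqrt n)^{1/(2-p)}$ and $x^{(0)}=(1,0,\dots,0)^\top$. For large $n$,*

$$\mathbb P\big(\|x^{(1)}-x^*\|_2>\alpha\big)\ge\tfrac16e^{-L^2/2}-e^{-m/2}.$$

To see the conflict with (6), take $k=\lceil n^\kappa\rceil$ with $1<\kappa<(3-p)/2$, and $m=100k$. Then (6) claims a failure probability of $e^{-\tilde\Omega(n)}$. In (a), the failure probability tends to $1$. In (b), where neither $x^{(0)}$ nor $y$ depends on $A$, it is at least $e^{-O(n^\gamma)}$ with $\gamma=(2\kappa-1)/(2-p)<1$. Part (a) also shows that, in the range of Theorem 2, the factor in Corollary 1(a) is optimal up to a constant.

*Remark 1 (Source of the Discrepancy).* Lemma 5 of [10] asserts that $\sum_{i\in S}|a_i^\top v|^{4-2p}\le4k$ for all unit $v$, with high probability once $k\gg n$. But choosing $v$ parallel to a row of $A_S$ makes one term about $n^{2-p}$. That lemma therefore requires $k\gtrsim n^{2-p}$. We use moments of order $3-p$ instead of $4-2p$, which at $p=0$ lowers the requirement from $n^2$ to $n^{3/2}$.

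## 4. Conclusion, Limitations, and Future Work

**Conclusion.** The linear and superlinear rates of GNC-IRLS$_p$ follow from the three unweighted estimates (7). For $p<1$, the constant (4) is valid uniformly over initializations once $k$ reaches the order $n^{(3-p)/2}$, and in general not before.

**Limitations & Future Work.** We have not optimized $c$ or $C_0$. Theorem 2 refutes an error bound and its stated probability; it does not show that the algorithm diverges. For $n\ll k\ll n^{(3-p)/2}$, with $x^{(0)}$ and $r$ independent of $A$, we do not know whether (5) holds with the constant (4) and a failure probability that vanishes more slowly than (6).

## A. Structure of the Appendix

- Section B contains the whole proof of Theorem 1, including Proposition 1 and Lemma 1.
- Sections C and D prove Corollary 1 and Theorem 2.
- Section E states the three textbook facts we use. Theorem 1 needs only the first two.

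Throughout, $q:=2-p\in[1,2]$.

## B. Proof of Theorem 1

*Proof of Proposition 1.* By (7), $A$ has full column rank, so the minimizer in (2) is unique. Write $\epsilon=\epsilon^{(t)}$ and

$$x^{(t)}=x^*+\epsilon u,\qquad x^{(t+1)}=x^*+\lambda v,$$

with $\|u\|_2\le1$, $\|v\|_2=1$ and $\lambda\ge0$. The normal equations of (2) are $\sum_iw_i(\lambda a_i^\top v+r_i)a_i=0$. Take the inner product with $v$ and drop the non-negative terms $\lambda w_i(a_i^\top v)^2$, $i\in S$:

$$\lambda\sum_{i\in I}w_i(a_i^\top v)^2\le\sum_{i\in S}w_i|r_i|\,|a_i^\top v|.\tag{10}$$

**Inliers.** For $i\in I$ we have $w_i^{-1}=\epsilon^q\max\{|a_i^\top u|,1\}^q\le\epsilon^q\big(1+(a_i^\top u)^2\big)$. By Cauchy–Schwarz and (7),

$$\sum_{i\in I}w_i(a_i^\top v)^2\ge\frac{\big(\sum_{i\in I}|a_i^\top v|\big)^2}{\sum_{i\in I}w_i^{-1}}\ge\frac{0.796^2\,(m-k)}{(1+1.001^2)\,\epsilon^q}\ge\frac{m-k}{3.16\,\epsilon^q}.\tag{11}$$

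**Outliers.** For $i\in S$ we have $w_i=h_i^{-q}$, where $h_i:=\max\{|r_i+\epsilon a_i^\top u|,\epsilon\}$. The triangle inequality gives $|r_i|\le h_i(1+|a_i^\top u|)$. Hence

$$w_i|r_i|=|r_i|^{1-q}\,(|r_i|/h_i)^q\le r_{\min}^{1-q}\,(1+|a_i^\top u|)^q.$$

Apply Hölder's inequality with exponents $\frac{q+1}{q}$ and $q+1=3-p$, then Minkowski's inequality and (7):

$$\sum_{i\in S}w_i|r_i|\,|a_i^\top v|\le r_{\min}^{1-q}\,k\,\big(1+\|A_Su\|_{L_{q+1}}\big)^q\,\|A_Sv\|_{L_{q+1}}\le r_{\min}^{1-q}\,k\,(1+\sigma)^q\sigma.\tag{12}$$

Substituting (11) and (12) into (10) gives (8). □

*Proof of Lemma 1.* By Jensen's inequality, $\mu\le(\mathbb E|g_1|^3)^{1/3}=(8/\pi)^{1/6}<1.169$.

Put $\delta:=1/3000$, $c:=\delta^2/2$ and $f(v):=\|Gv\|_{L_s}$. The norm $\|\cdot\|_{L_s}$ is $d^{-1/\max\{s,2\}}$-Lipschitz, and $Gv$ is distributed as $g$ for each unit $v$. By Facts 1 and 2 and a union bound, $|f-\mu|\le\delta$ on a $\delta$-net of the sphere, except with the stated probability.

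Let $M$ be the maximum of $f$ on the sphere. Since $f$ is a seminorm, comparison with the nearest net point gives $|f(v)-\mu|\le\delta+\delta M$ for every unit $v$. In particular $M\le\mu+\delta+\delta M$, so $M\le2$. Therefore $|f(v)-\mu|\le3\delta=0.001$. □

*Proof of Theorem 1.* Apply Lemma 1 three times:

- to $A_I$ with $s=1$, where $\mu=\sqrt{2/\pi}>0.797$;
- to $A_I$ with $s=2$, where $\mu\le1$;
- to $A_S$ with $s=3-p$, where $\mu<1.169$.

Since $4\cdot9000^n\le e^{11n}$, condition (7) holds with $\sigma=1.17$, except with probability at most $Q_1+Q_2$. This event depends only on $A$ and $S$. On it, the coefficient of $(\epsilon^{(t)})^q$ in (8) is at most $\alpha$, because

$$3.16\cdot1.17\cdot2.17^q\le3.16\cdot1.17\cdot1.085^2\cdot2^q<4.4\cdot2^q<\frac{1.01\sqrt5}{0.99\cdot0.516}\cdot2^q.\tag{13}$$

So $\|x^{(t)}-x^*\|_2\le\epsilon^{(t)}$ implies $\|x^{(t+1)}-x^*\|_2\le\beta(\epsilon^{(t)})^q=\epsilon^{(t+1)}$. By induction, for every $t$,

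$$\|x^{(t)}-x^*\|_2\le\epsilon^{(t)}=\beta^{1+q+\dots+q^{t-1}}(\epsilon^{(0)})^{q^t},$$

which is (5). □

## C. Proof of Corollary 1

In each part, the inlier event and the induction are those of Section B. We only need to recompute the coefficient in (8).

**(a)** Let $K:=\max\{k,\lceil(12n/c)^{(3-p)/2}\rceil\}$, and append $K-k$ independent Gaussian rows to $A_S$. Lemma 1 for the enlarged matrix gives the last condition of (7) with $\sigma=1.17(K/k)^{1/(q+1)}$, except with probability at most $e^{-n}$. Then $\sigma(1+\sigma)^q\le1.17\cdot2.17^q\,K/k$, so by (13) the coefficient is at most $\alpha K/k$. Take $C_0=2(12/c)^{3/2}$.

**(b)** By Fact 3, except with probability at most $e^{-k/20000}$,

$$\|A_S\|_2\le1.01\sqrt k+\sqrt n.\tag{14}$$

We may thus take $\sigma=1.01+\sqrt{n/k}\le2.01$. For $q=1$, Cauchy–Schwarz gives $\sum_{i\in I}w_i^{-1}\le\epsilon(m-k)\sqrt{1+1.001^2}$, which improves $3.16$ to $2.24$ in (11) and (8). Since $k\sigma=\sqrt k(1.01\sqrt k+\sqrt n)$ and $2.24\cdot3.01<2\sqrt5/(0.99\cdot0.516)$, the coefficient is at most $\alpha$.

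**(c)** Assume (14) and $\max_{i\in S}\|a_i\|_2\le3\sqrt n$. By Fact 1, the latter fails with probability at most $ke^{-2n}$. The sequence $\epsilon^{(t)}$ is non-increasing, so $|\epsilon a_i^\top u|\le r_{\min}/2$ and $h_i\ge|r_i|/2$ for $i\in S$. The right side of (10) is then at most $2^qr_{\min}^{1-q}\sqrt k\,\|A_S\|_2$. Combine this with (11), (14) and $3.16<\sqrt5/(0.99\cdot0.516)$. □

## D. Proof of Theorem 2

Let $S=\{1,\dots,k\}$ and $z:=\sum_{i\le k}w_ia_i$, with the weights of the first step. All weights are at most $1$, and the normal equations read $\sum_iw_ia_ia_i^\top x^{(1)}=Lz$. By Fact 3, $\|A\|_2^2\le9m$ except with probability at most $e^{-m/2}$. In that case $\|x^{(1)}\|_2\ge L\|z\|_2/(9m)$.

Since $r_{\min}=L$, $k\ge n$ and $m\ge2k$, definition (4) gives $\alpha\le71k/(mL^{q-1})$. So, except with probability at most $e^{-m/2}$,

$$\frac{\|x^{(1)}-x^*\|_2}{\alpha}\ge\frac{L^q\|z\|_2}{640\,k}.\tag{15}$$

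**(a)** Let $u:=a_1/\|a_1\|_2$ and $x^{(0)}:=\min\{1,L/\|a_1\|_2\}\,u$. The variables $a_i^\top u$, $2\le i\le k$, are i.i.d. $\mathcal N(0,1)$. With probability tending to $1$,

$$\|a_1\|_2\ge L,\qquad\sum_{i=2}^k|a_i^\top u|\le k,\qquad\max_{2\le i\le k}|a_i^\top u|\le L/2.$$

The first two statements follow from the law of large numbers. The third fails with probability at most $2ke^{-n/32}$.

On this event $a_1^\top x^{(0)}=y_1$, so $w_1=1$. Every other outlier has residual at least $L/2$, hence weight at most $4L^{-q}$. Consequently

$$L^q\|z\|_2\ge L^q\,u^\top z\ge L^{q+1}-4k\ge\frac{n^{(3-p)/2}}{8}-\frac{n^{(3-p)/2}}{16}=\frac{n^{(3-p)/2}}{16},$$

and (15) gives the claim.

**(b)** The weights now depend only on the first column of $A$. Since $L\ge1$, the event $A_{11}\in[L-1,L]$ has probability at least $e^{-L^2/2}/\sqrt{2\pi}$, and it forces $w_1=1$.

Condition on any such first column. The last $n-1$ coordinates of $z$ are then independent centered Gaussians of variance $\sum_{i\le k}w_i^2\ge1$. For large $n$, we therefore have $\|z\|_2\ge\sqrt n/2$ with conditional probability at least $1/2$. When this happens, the right side of (15) is at least $700/640>1$. Finally, use $2\sqrt{2\pi}<6$ and subtract the probability that (15) fails. □

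## E. Known Results on Gaussian Vectors and Nets

**Fact 1** (Gaussian Concentration, [2, Thm 5.6])**.** *Let $g$ be a standard Gaussian vector, and let $F$ be $\Lambda$-Lipschitz for the Euclidean norm. For $\tau>0$, each of the events $F(g)\ge\mathbb EF(g)+\tau$ and $F(g)\le\mathbb EF(g)-\tau$ has probability at most $e^{-\tau^2/(2\Lambda^2)}$.*

**Fact 2** (Nets, [12, Cor. 4.2.13])**.** *For $\delta\in(0,1]$, the unit sphere of $\mathbb R^n$ contains a $\delta$-net with at most $(3/\delta)^n$ points.*

**Fact 3** (Spectral Norm, [13, Thm 6.1])**.** *If $G\in\mathbb R^{d\times n}$ has i.i.d. $\mathcal N(0,1)$ entries and $\tau>0$, then $\|G\|_2\le\sqrt d+\sqrt n+\tau$ with probability at least $1-e^{-\tau^2/2}$.*
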